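\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Sharp Asymptotics for the Minimal Order of Nearly Linear-phase IIR Lowpass Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replacing a long FIR filter by a short IIR filter is a frequency-limited relative-error model reduction problem, since the reduced filter must stay close to a pure delay in the passband. Many algorithms address this task, but they do not say how low the order can be. This paper determines the least order over all stable real filters and all delays, including its leading constant. The setting is a lowpass specification whose transition width $\Delta$ tends to zero, with a fixed passband edge $\omega_p$ and fixed ripples satisfying $\delta_p+\delta_s<1$. If the gain in the transition band is bounded by a fixed $M\ge1+\delta_p$, the least order is asymptotic to $\omega_p\Lambda_M/(\pi\Delta)$. For fixed $M>1$ and ripples tending to zero with a fixed ratio of logarithms, $\pi\Lambda_M\sim\big(\sqrt{\ln(1/\delta_p)}+\sqrt{\ln(1/\delta_s)}\big)^2$. For equal ripples in this limit, the optimum is the fraction $\omega_p/\pi^2$ of the linear-phase FIR order, and every relative-error reduction of a linear-phase FIR prototype exceeds it by a factor of at least $\pi/2$. If the transition band is unconstrained, the least order drops to $(4+o(1))\sqrt{\Gamma\omega_p/(\pi\Delta)}$, which grows like the square root of the FIR order. Attaining it forces a transition peak that is exponential in the order. The constants $\Lambda_M$ and $\Gamma$ are thresholds for the norms of explicit integral operators.
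\end{abstract}

\end{frontmatter}

\section{Introduction}
Many signal processing tasks require a filter that separates two adjacent frequency bands without distorting the waveform it passes. Finite impulse response (FIR) filters achieve this with exactly linear phase, but a narrow transition band can push their order into the thousands. Infinite impulse response (IIR) filters with nearly linear phase in the passband are the usual alternative. Their value depends on how many states they save.

Consider a single-input single-output filter with real coefficients,
\begin{align}
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)+Du(k).\nonumber
\end{align}
Throughout, $z$ denotes the unit delay, so the transfer function is
\begin{align}
H(z)=D+zC(I-zA)^{-1}B.\nonumber
\end{align}
The order of $H$ is its degree as a rational function, and $H$ is stable if it has no pole in $|z|\le1$. At $z=e^{j\omega}$, a delay of $\tau$ samples has the response $e^{j\tau\omega}$.

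Model order reduction (MOR) replaces $H$ by a filter $\tilde H$ of lower order. Both gain and phase are retained in the passband when the relative error $\tilde H^{-1}(H-\tilde H)$ is small there. Zulfiqar et al.\ \cite{zulfiqar} identify FIR-to-IIR conversion as an instance of frequency-limited relative-error MOR, and they derive first-order optimality conditions for a continuous-time $\mathcal H_2$ formulation with a prescribed order. The question studied here comes before any such optimization. Given pointwise tolerances, which order is needed, and does the reduction of an FIR prototype reach it?

Two neighboring questions are well understood. If only the gain is specified, elliptic filters are optimal, and their order grows like $\ln(1/\Delta)$ for a transition width $\Delta$ \cite{akhiezer}. If exactly linear phase is required, the FIR order grows like $1/\Delta$. Kaiser's empirical formula \cite{kaiser} estimates the constant, and asymptotic analyses are given in \cite{shen,eremenko}.

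For nearly linear-phase IIR filters, the literature consists mainly of design methods and numerical comparisons, going back at least to \cite{rabiner}. Hankel-norm methods appear in \cite{gutknecht}. Gramian-based reductions of FIR prototypes are developed in \cite{beliczynski,sreeram}, and frequency weights are added in \cite{holford}. The optimization method of \cite{nongpiur} can vary the delay and limit the gain in the transition band. On the theoretical side, \cite{jawecki} identifies the degree at which a delay becomes approximable on an interval by unimodular rational functions, and \cite{baratchart} gives full-band $\mathcal H_2$ lower bounds for approximating delays. Neither involves a stopband. To the best of our knowledge, no sharp order formula has been proved for the filter problem.

This paper supplies such formulas as $\Delta\to0$, for a fixed passband edge $\omega_p$ and fixed ripples with $\delta_p+\delta_s<1$. Let $M$ be the gain allowed in the transition band. The least order over all stable filters and all delays is asymptotic to
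\begin{align}
\frac{\omega_p\Lambda_M}{\pi\Delta}\quad&\text{if $M\ge 1+\delta_p$ is fixed and finite},\nonumber\\
\frac{\omega_p\Gamma}{\Delta\ln M}\quad&\text{if $M\to\infty$ and $\sqrt\Delta\ln M\to0$},\nonumber\\
4\sqrt{\frac{\omega_p\Gamma}{\pi\Delta}}\quad&\text{if $M=\infty$}.\nonumber
\end{align}
These results are Theorems \ref{thm1} and \ref{thm2}. The constants do not depend on $\omega_p$ and are estimated in Proposition \ref{prop}. Corollary \ref{cor} compares the optimum with FIR-to-IIR reduction for small equal ripples.

The three laws have a common cause. A causal filter can make a sharp transition only by delaying the signal or by overshooting in the transition band. Each sample of delay costs $\omega_p/\pi$ poles. Overshoot also costs poles, and asymptotically no pole can serve both purposes. A weighted Nehari approximation attains the sum of the two costs.

\section{Preliminaries}
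The open unit disc and the open upper half-plane are denoted by $\mathbb D$ and $\mathbb U$. The Hardy spaces $\mathcal H_1$, $\mathcal H_2$, $\mathcal H_\infty$ refer to $\mathbb U$, with Lebesgue measure on $\mathbb R$, unless $\mathbb D$ is indicated. Inequalities for boundary values hold almost everywhere. Poles and zeros are counted on the Riemann sphere with multiplicity, and $a\sim b$ means $a/b\to1$.

\subsection{Problem Formulation}
Fix $\omega_p\in(0,\pi)$ and $\delta_p,\delta_s>0$ with $\delta_p+\delta_s<1$. Let $\omega_s=\omega_p+\Delta<\pi$, $\tau\in\mathbb R$, and $1+\delta_p\le M\le\infty$. The specification is
\begin{align}
|e^{-j\tau\omega}H(e^{j\omega})-1|&\le\delta_p, &&|\omega|\le\omega_p,\label{s1}\\
|H(e^{j\omega})|&\le\delta_s, &&\omega_s\le|\omega|\le\pi,\label{s2}\\
|H(e^{j\omega})|&\le M, &&\omega_p<|\omega|<\omega_s.\label{s3}
\end{align}
Condition (\ref{s1}) bounds the relative error with respect to a delay. The case $M=\infty$ is the complex Chebyshev design problem with a ``don't care'' band.

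\begin{definition}
The least order of a stable real filter satisfying (\ref{s1})--(\ref{s3}) is denoted by $r(\Delta,\tau,M)$, with the value $\infty$ if there is no such filter. Further, $r(\Delta,M)=\min_{\tau\in\mathbb R}r(\Delta,\tau,M)$.
\end{definition}

Unless stated otherwise, limits are taken along an arbitrary sequence $\Delta\to0$, and the delay may depend on $\Delta$.

\subsection{Existing Approximation Results}
\subsubsection{Nehari Approximation}\label{nehari}
The following facts can be found in \cite{garnett,peller}. For $\phi\in L^\infty(\mathbb R)$,
\begin{align}
\min_{f\in\mathcal H_\infty}\|\phi-f\|_\infty=\sup_{h\in\mathcal H_1,\ \|h\|_1\le1}\Big|\int\phi h\,dx\Big|.\label{dual}
\end{align}
Every such $h$ is a product of two functions in the unit ball of $\mathcal H_2$. Hence (\ref{dual}) is the norm of the Hankel operator $h\mapsto\Pi_-(\phi h)$ on $\mathcal H_2$, where $\Pi_-$ projects onto $\mathcal H_2^\perp$. For $h\in\mathcal H_1$ and $\xi\in\mathbb R$, Cauchy's theorem and the Fej\'er--Riesz inequality give
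\begin{align}
\int_{-\infty}^{\xi}h\,dx=-j\int_0^\infty h(\xi+jy)\,dy,\qquad\int_0^\infty|h(\xi+jy)|\,dy\le\tfrac12\|h\|_1.\label{rot}
\end{align}

Now let $\phi$ be real rational, with $k$ poles in $\mathbb D$ and none on the unit circle. Its best approximation $f\in\mathcal H_\infty(\mathbb D)$ is unique and real rational. The error $\phi-f$ is a constant multiple of a quotient of two Blaschke products of degree at most $k$. In particular, it has at most $k$ poles outside $\mathbb D$.

\subsubsection{Approximation of a Step}\label{step}
For a fixed accuracy, Zolotarev's construction \cite{akhiezer} gives a real rational function of degree $O(\ln(1/\kappa))$ that maps $[-1,1]$ into $[0,1]$ and approximates a unit step at all points at distance at least $\kappa$ from the jump.

The least uniform error in approximating $\operatorname{sgn}x$ on $|x|\ge\frac12$ by entire functions of exponential type at most $a$ is $e^{-a/2+o(a)}$ as $a\to\infty$ \cite{eremenko}.

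\section{Main Results}
We first study a limit problem on the half-plane, which defines the constants. We then derive necessary conditions on the delay and the poles of a filter, and give a construction that meets them. The order formulas follow by combining these results.

\subsection{The Limit Problem and Its Constants}
Let $\chi$ be the indicator function of $(-\infty,0)$, and let $\rho=\delta_p\chi+\delta_s(1-\chi)$. For $F\in\mathcal H_\infty$, define
\begin{align}
\mathcal N(F)=\min_{f\in\mathcal H_\infty}\|(f-\chi F)/\rho\|_\infty.\nonumber
\end{align}
This seminorm is invariant under dilations of $x$, and it does not increase when $F$ is multiplied by $e^{jtx}$ with $t\ge0$. If a bounded sequence $F_\nu$ converges to $F$ almost everywhere on $(-\infty,0)$, weak-$*$ compactness of the minimizers gives
\begin{align}
\mathcal N(F)\le\liminf\mathcal N(F_\nu).\label{lsc}
\end{align}

Put $\alpha=\pi^{-1}\ln(\delta_p/\delta_s)$ and $w_F(u)=e^{j\alpha u}F(je^u)$. Let $\mathcal C$ be the operator on $L^2(\mathbb R)$ with kernel
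\begin{align}
\mathcal C(u,u')=\frac1{4\pi\cosh((u-u')/2)}.\nonumber
\end{align}
It is positive and has norm $1/2$. The next lemma is a weighted form of a classical representation of Hankel operators, cf.\ \cite{peller,widom}.

\begin{lemma}\label{lemop}
$\mathcal N(F)=(\delta_p\delta_s)^{-1/2}\|\mathcal C^{1/2}w_F\,\mathcal C^{1/2}\|$, where $w_F$ acts by multiplication.
\end{lemma}
\begin{proof}
The function $\rho_+(x)=\delta_sx^{-j\alpha}$ is invertible in $\mathcal H_\infty$ and has modulus $\rho$ on $\mathbb R$. Thus $\mathcal N(F)$ equals (\ref{dual}) with $\phi=\chi F/\rho_+$. Define $(Jh)(u)=e^{u/2}h(je^u)$ for $h\in\mathcal H_2$. By (\ref{rot}),
\begin{align}
\int\phi h_1h_2\,dx=-j(\delta_p\delta_s)^{-1/2}\int w_F\,(Jh_1)(Jh_2)\,du.\label{form}
\end{align}
The reproducing kernel of $\mathcal H_2$ at the points $jy$ and $jy'$ is $1/(2\pi(y+y'))$, so $JJ^*=\mathcal C$. Therefore $J$ and $\mathcal C^{1/2}$ map their unit balls onto the same set. This set is invariant under complex conjugation because $\mathcal C$ is real. Taking the supremum in (\ref{form}) proves the claim.
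\end{proof}

For finite $M$ and $a\ge0$, introduce
\begin{align}
Q_M(x)&=\Big(\frac{x-1}{x}\Big)^{j\ln(M/\delta_s)/\pi},&E_M(a)&=\mathcal N(e^{jax}Q_M),\nonumber\\
Q_*(x)&=e^{-j/x},&E_*(a)&=\mathcal N(e^{jax}Q_*).\nonumber
\end{align}
The function $Q_M$ is invertible in $\mathcal H_\infty$. Its modulus is $\delta_s/M$ on $(0,1)$ and $1$ elsewhere on $\mathbb R$. Hence $E_M(a)\le\gamma$ if and only if some $f\in\mathcal H_\infty$ satisfies
\begin{align}
|f-e^{jax}|\le\gamma\delta_p\ \ (x<0),\quad|f|\le\gamma M\ \ (0<x<1),\quad|f|\le\gamma\delta_s\ \ (x>1).\label{half}
\end{align}
The function $Q_*$ will describe a very high peak in a very narrow band. Finally, set
\begin{align}
\ell_p=\ln\frac1{\delta_p},\qquad\ell_s=\ln\frac1{\delta_s},\qquad\bar\Lambda=\frac{(\sqrt{\ell_p}+\sqrt{\ell_s})^2}{\pi}.\nonumber
\end{align}

\begin{lemma}\label{lembd}
Let $M$ be finite and $m=\min\{1,M-1\}$.
\begin{enumerate}
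\item[(i)] $E_M(a)<1$ for $a>(\bar\Lambda^{1/2}+m^{-1/2})^2$. If $M\ge3/2$, then $E_M(\bar\Lambda)\le1$.
\item[(ii)] Fix $M>1$, $\theta\in(0,1)$, and the ratio $\ell_p/\ell_s$. Then $E_M(\theta\bar\Lambda)>1$ for all sufficiently small ripples.
\end{enumerate}
\end{lemma}
\begin{proof}
Using principal logarithms, define
\begin{align}
\Phi_a(x)=j\Big(ax-\frac{\ell_p}\pi\ln x+\frac{\ell_s}\pi\ln(1-x)\Big).\nonumber
\end{align}
The function $e^{\Phi_0}$ is invertible in $\mathcal H_\infty$. Its modulus on the three intervals in (\ref{half}) is $1/\delta_p$, $1$, and $1/\delta_s$. For $0<\xi<1$,
\begin{align}
\operatorname{Re}\Phi_a(\xi+jy)=-ay+\frac{\ell_p}\pi\arctan\frac y\xi+\frac{\ell_s}\pi\arctan\frac y{1-\xi}.\label{rephi}
\end{align}
Put $\xi_0=\sqrt{\ell_p}/(\sqrt{\ell_p}+\sqrt{\ell_s})$, so that $\ell_p/\xi_0+\ell_s/(1-\xi_0)=\pi\bar\Lambda$.

(i) Let $0<\epsilon<1$, $I=(1-\epsilon)\xi_0+[0,\epsilon]$, and $c=a-\bar\Lambda/(1-\epsilon)>0$. For $\xi\in I$, the expression (\ref{rephi}) is at most $-cy$. Let $\psi$ be the average over $\xi\in I$ of the indicator functions of $(-\infty,\xi)$. By (\ref{rot}),
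\begin{align}
\Big|\int\psi e^{\Phi_a}h\,dx\Big|\le\frac1\epsilon\int_0^\infty e^{-cy}\int_I|h(\xi+jy)|\,d\xi\,dy\le\frac{\|h\|_1}{c\epsilon}.\nonumber
\end{align}
By (\ref{dual}), some $f\in\mathcal H_\infty$ satisfies $|f-\psi e^{jax}|\le|e^{-\Phi_0}|/(c\epsilon)$. If $1/(c\epsilon)<m$, this gives (\ref{half}) with $\gamma<1$. The condition reads $a>\bar\Lambda/(1-\epsilon)+1/(m\epsilon)$, and minimizing over $\epsilon$ proves the first claim.

For the second claim, take $a=\bar\Lambda$ and let $\psi$ be the indicator function of $(-\infty,\xi_0)$. Then (\ref{rephi}) is nonpositive at $\xi=\xi_0$. Equations (\ref{dual}) and (\ref{rot}) give an $f$ with $|f-\psi e^{jax}|\le\frac12|e^{-\Phi_0}|$, which implies (\ref{half}) with $\gamma=1$.

(ii) Since $E_M$ is nonincreasing, we may assume that $\theta$ is close to $1$. With $a=\theta\bar\Lambda$, we have $\Phi_a=\ell_p\varphi$ for a fixed function $\varphi$. Its critical points solve
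\begin{align}
\pi ax^2-(\pi a+\ell_p-\ell_s)x+\ell_p=0.\nonumber
\end{align}
The discriminant is $(\pi a-\pi\bar\Lambda)\big(\pi a-(\sqrt{\ell_p}-\sqrt{\ell_s})^2\big)$, and $\xi_0$ is a double root when $\theta=1$. For $\theta$ slightly below $1$, there is therefore a root $x_1=\xi_1+jy_1$ with $0<\xi_1<1$ and $y_1>0$.

By (\ref{rephi}), the function $y\mapsto\operatorname{Re}\varphi(\xi_1+jy)$ vanishes at $0$ and has a negative second derivative for $y>0$. Its unique maximum is thus at $y_1$ and is positive. For $h=(x+j)^{-2}$, equation (\ref{rot}) and the saddle point method \cite[Ch.~4]{olver} yield a constant $c_1>0$ with
\begin{align}
\Big|\int_{-\infty}^{\xi_1}e^{\Phi_a}h\,dx\Big|\sim c_1\ell_p^{-1/2}e^{\ell_p\operatorname{Re}\varphi(x_1)}\to\infty\qquad(\ell_p\to\infty).\nonumber
\end{align}
If $f$ satisfied (\ref{half}) with $\gamma=1$, subtracting $\int_{\mathbb R}fe^{\Phi_0}h\,dx=0$ would bound the same integral by $(M+1)\|h\|_1$. This is impossible for large $\ell_p$.
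\end{proof}

\begin{lemma}\label{lemth}
Let $E$ be $E_M$ or $E_*$. There is a number $a_0\in(0,\infty)$ such that $E(a)>1$ for $0\le a<a_0$ and $E(a)<1$ for $a>a_0$.
\end{lemma}
\begin{proof}
Let $Q$ be the corresponding function $Q_M$ or $Q_*$. We have $E(a)<1$ for large $a$. For $Q_M$ this is Lemma \ref{lembd}. For $Q_*$ it follows from Lemma \ref{lemop}, because $e^{-ay-1/y}\le e^{-2\sqrt a}$.

Next, $Q(\lambda x)\to1$ as $\lambda\to\infty$, so (\ref{lsc}) gives $E(0)\ge\mathcal N(1)$. Suppose that $\mathcal N(1)\le1$. Then some $f\in\mathcal H_\infty$ has boundary values in the disc $|\zeta-1|\le\delta_p$ for $x<0$ and in the disc $|\zeta|\le\delta_s$ for $x>0$. These discs are disjoint, so their union is polynomially convex and must contain $f(\mathbb U)$. Since $f(\mathbb U)$ is connected, it lies in one disc, which is a contradiction. Hence $E(0)>1$. By (\ref{lsc}), $a_0=\min\{a:E(a)\le1\}$ exists and is positive.

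It remains to exclude $E(a)=1$ for $a>a_0$. Let $\mathcal K_a$ be the Hankel operator with symbol $\chi e^{jax}Q/\rho_+$, whose norm is $E(a)$. For $a,a'>0$, the multiplier in (\ref{form}) that belongs to $\mathcal K_a-\mathcal K_{a'}$ tends to zero as $u\to\pm\infty$. The operator $J$ followed by restriction to a bounded interval is Hilbert--Schmidt, so $\mathcal K_a-\mathcal K_{a'}$ is compact. Taking $a'$ large shows that every $\mathcal K_a$ with $a>0$ has essential norm below $1$.

If $E(a)=1$ for some $a>a_0$, there is consequently a unit vector $h$ with $\|\mathcal K_ah\|=1$. For $0\le t\le a-a_0$,
\begin{align}
\mathcal K_ah=\Pi_-\big(e^{j(a-a_0-t)x}\,\mathcal K_{a_0}(e^{jtx}h)\big).\nonumber
\end{align}
Since $\|\mathcal K_{a_0}\|\le1$, all the linearly independent vectors $e^{jtx}h$ are eigenvectors of $\mathcal K_{a_0}^*\mathcal K_{a_0}$ with eigenvalue $1$. This contradicts the bound on the essential norm.
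\end{proof}

\begin{definition}
The threshold $a_0$ in Lemma \ref{lemth} is denoted by $\Lambda_M$ for $E_M$, and by $\Gamma$ for $E_*$.
\end{definition}

\begin{proposition}\label{prop}
If $M\ge3/2$, then $\Lambda_M\le\bar\Lambda$. If $M>1$ and $\ell_p/\ell_s$ are fixed and the ripples tend to zero, then $\Lambda_M\sim\bar\Lambda$.

If $\delta_p=\delta_s=\delta$, then $2\sqrt\Gamma$ is the unique $t>0$ at which the largest eigenvalue $\mu(t)$ of the kernel
\begin{align}
\frac{e^{-t(\cosh u+\cosh u')/2}}{4\pi\cosh((u-u')/2)}\label{ising}
\end{align}
on $L^2(\mathbb R)$ equals $\delta$. In terms of the modified Bessel function $K_0$,
\begin{align}
\Big(1-\frac1{4t}\Big)K_0(t)\le2\pi\mu(t)\le K_0(t).\label{bessel}
\end{align}
In particular, $2\sqrt\Gamma\sim\ln(1/\delta)$ as $\delta\to0$.
\end{proposition}
\begin{proof}
The claims on $\Lambda_M$ follow from Lemma \ref{lembd}. For equal ripples, the multiplier of $e^{jax}Q_*$ is a translate of $w=e^{-t\cosh u}$, where $t=2\sqrt a$. Lemma \ref{lemop} gives $\delta E_*(a)=\|w^{1/2}\mathcal Cw^{1/2}\|=\mu(t)$. This is continuous in $t$, so Lemma \ref{lemth} gives the characterization of $\Gamma$.

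The trace of (\ref{ising}) is $K_0(t)/(2\pi)$, which proves the upper bound. Let $u,u'$ be independent random variables with density proportional to $w$. The Rayleigh quotient of $w^{1/2}$ is the trace multiplied by
\begin{align}
\mathbb E\operatorname{sech}\frac{u-u'}2\ge1-\frac{\mathbb E\,u^2}4\ge1-\frac{\mathbb E[u\sinh u]}4=1-\frac1{4t},\nonumber
\end{align}
where the last step is an integration by parts. Finally, $\ln K_0(t)\sim-t$.
\end{proof}

Kernels of the form (\ref{ising}) are known from the theory of the third Painlev\'e equation \cite{mccoy}. That connection is not used below.

\subsection{Necessary Conditions on the Delay and the Poles}
The next lemma transfers the limit problem to the unit circle. Consider band edges $\omega_p'<\omega_s'$ that both tend to $\omega_p$, and put $\Delta'=\omega_s'-\omega_p'$. Let $v(\omega)\ge0$ be an even bounded function, which may vary along the sequence and vanishes outside $\omega_p'<|\omega|<\omega_s'$. Let $\gamma$ be the least number for which some $f\in\mathcal H_\infty(\mathbb D)$ satisfies
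\begin{align}
|f-e^{j\tau\omega}|\le\gamma\delta_p\ \ (|\omega|<\omega_p'),\qquad|f|\le\gamma\delta_se^{v}\ \ (\omega_p'<|\omega|<\pi).\label{circ}
\end{align}

\begin{lemma}\label{lemsc}
Let $0<a<\infty$.
\begin{enumerate}
\item[(i)] If $v=\ln(M/\delta_s)$ on $(\omega_p',\omega_s')$ for a fixed finite $M$, and $\tau\Delta'\to a$, then $\gamma\to E_M(a)$.
\item[(ii)] Let $s=\pi^{-1}\int_0^\pi v\,d\omega$. If $s\to0$, $\Delta'/s\to0$, and $\tau s\to a$, then $\liminf\gamma\ge E_*(a)$. If also $\inf_{(\omega_p',\omega_s')}v\to\infty$, then $\gamma\to E_*(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\zeta=e^{j\omega_p'}$ and $c=2\sin\omega_p'$, and use the variable
\begin{align}
x=c\,\frac{z-\zeta}{\zeta z-1}.\nonumber
\end{align}
It maps $\mathbb D$ onto $\mathbb U$, the arc $|\omega|<\omega_p'$ onto $(-\infty,0)$, and the arc $(\omega_p',\omega_s')$ onto $(0,\Delta'')$ with $\Delta''\sim\Delta'$. Conjugation of $z$ becomes $x\mapsto c^2/\bar x$. Direct computation gives
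\begin{align}
z=\zeta\big(1+jx+O(x^2)\big),\qquad|z(jy)|\le e^{-y/2}\quad(0\le y\le c).\label{zx}
\end{align}
The outer function with modulus $e^{-v}$ is
\begin{align}
Q(x)=Q_1(x)\,\overline{Q_1(c^2/\bar x)},\qquad Q_1(x)=\exp\Big(-\frac j\pi\int_0^{\Delta''}\frac{v\,d\xi}{x-\xi}\Big).\nonumber
\end{align}

Let $n=\lfloor\tau\rfloor$. By passing to subsequences, we may assume that $\tau-n$ converges to some $\theta$. Given $\epsilon>0$, Runge's theorem provides a real polynomial $b$ with $|b(e^{j\omega})-e^{j\theta\omega}|<\epsilon$ on a closed arc slightly larger than the passband. Regard $F=z^nb(z)Q$ as a function of $x$. Multiplying (\ref{circ}) by $|Q|$ shows that eventually $|\gamma-\mathcal N(F)|\le\epsilon/\delta_p$. We will prove the claims for $\mathcal N(F)$ with the extra factor $|b_0|$, where $b_0=b(e^{j\omega_p})$. Letting $\epsilon\to0$ then finishes the proof.

In case (i), put $\sigma=\Delta''$ and $Q_0=Q_M$. Then $Q_1(\sigma x)=Q_0(x)$. In case (ii), put $\sigma=\pi^{-1}\int_0^{\Delta''}v\,d\xi\sim s$ and $Q_0=Q_*$. Then $j\ln Q_1(\sigma x)$ is an average of $1/(x-\xi)$ over $0\le\xi\le\Delta''/\sigma$. Hence $Q_1(\sigma x)\to Q_0(x)$ uniformly away from $x=0$. In both cases $n\sigma\to a$, and the second factor of $Q$ is $1+O(\sigma)$ for $|x|\le c$. Therefore
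\begin{align}
\zeta^{-n}F(\sigma x)-b_0e^{jax}Q_0(x)\to0\label{conv}
\end{align}
for every $x<0$. Now (\ref{lsc}) proves the lower bounds.

For the upper bounds, we claim that (\ref{conv}) holds uniformly for $x=jy$ with $0<y\le c/\sigma$. Large $y$ is controlled by (\ref{zx}), so only small $y$ in case (ii) needs attention. There the Poisson formula gives
\begin{align}
-\ln|Q_1(j\sigma y)|\ge\begin{cases}1/(2y),&y\ge\Delta''/\sigma,\\ \frac14\inf_{(\omega_p',\omega_s')}v,&y\le\Delta''/\sigma.\end{cases}\nonumber
\end{align}
Both terms of (\ref{conv}) are thus small, which proves the claim.

Split $w_F=w_-+w_+$ into its parts on $u<\ln c$ and $u>\ln c$, and put $\mathcal T_\pm=(\delta_p\delta_s)^{-1/2}\mathcal C^{1/2}w_\pm\mathcal C^{1/2}$. Up to a translation, a unimodular constant, and a uniformly vanishing error, $w_-$ is the multiplier of $b_0e^{jax}Q_0$. Hence $\|\mathcal T_-\|\to|b_0|\,\mathcal N(e^{jax}Q_0)$. The symmetry $F(jc^2/y)=\overline{F(jy)}$ gives $\|\mathcal T_+\|=\|\mathcal T_-\|$.

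The functions $w_F$ are uniformly bounded and tend to zero on bounded sets. The kernel of $\mathcal C$ is square integrable on $u'<\ln c<u$. By dominated convergence, $\mathcal T_+^*\mathcal T_-$ and $\mathcal T_+\mathcal T_-^*$ tend to zero in norm. Consequently,
\begin{align}
\mathcal N(F)^2=\|\mathcal T_++\mathcal T_-\|^2\le\|\mathcal T_-\|^2+\|\mathcal T_+\mathcal T_-^*\|+2\|\mathcal T_+^*\mathcal T_-\|=\|\mathcal T_-\|^2+o(1),\nonumber
\end{align}
which proves the upper bounds.
\end{proof}

For a filter $H$, define the overshoot area
\begin{align}
s(H)=\frac1\pi\int_{\omega_p}^{\omega_s}\ln^+\frac{|H(e^{j\omega})|}{\delta_s}\,d\omega.\nonumber
\end{align}

\begin{lemma}\label{lemarea}
Let stable filters $H$ satisfy (\ref{s1}) and (\ref{s2}) with delays $\tau\le\tau'$, where $\tau'\to\infty$ and $\tau'\Delta\to0$. Then $\liminf\tau's(H)\ge\Gamma$.
\end{lemma}
\begin{proof}
Otherwise $\tau's(H)\le a$ along a subsequence, for some $a\in(0,\Gamma)$. Multiply $H$ by a power of $z$ so that its delay becomes $\tau'+O(1)$. On the transition band, let $v$ be $\ln^+(|H|/\delta_s)$ plus the nonnegative constant that makes $s=a/\tau'$. Then (\ref{circ}) holds with the original band edges and $\gamma=1$. Lemma \ref{lemsc}(ii) gives $E_*(a)\le1$, which contradicts $a<\Gamma$.
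\end{proof}

To count poles, we use the lowpass-to-bandpass variable
\begin{align}
X=\frac{\Omega^2-\Omega_p\Omega_s}{(\Omega_s-\Omega_p)\,\Omega},\qquad\Omega=\tan\frac\omega2,\quad\Omega_p=\tan\frac{\omega_p}2,\quad\Omega_s=\tan\frac{\omega_s}2.\label{X}
\end{align}
It is a rational function of $z$ of degree two, and it maps the unit circle twice onto the extended real line. Each of the two transition arcs is mapped onto $(-1,1)$, with $dX/d\omega=(2/\Delta)(1+O(\Delta))$.

\begin{lemma}\label{lempole}
Let a stable real filter $H$ of order $r$ satisfy (\ref{s1}) and (\ref{s2}). Let $r_0$ be the number of its poles within distance $\sqrt\Delta$ of the points $e^{\pm j\omega_p}$. Then
\begin{align}
r&\ge\omega_p|\tau|/\pi-\tfrac12,\label{c1}\\
r-r_0&\ge\omega_p|\tau|/\pi-o(r)-O(1),\label{c2}\\
r_0&\ge4s(H)/\Delta-o(r)-O(1).\label{c3}
\end{align}
\end{lemma}
\begin{proof}
The filter is nonconstant and has $r$ poles and $r$ zeros. The derivative of $\arg(e^{j\omega}-p)$ is $\frac12+\frac12(1-|p|^2)/|e^{j\omega}-p|^2$. The constants cancel between poles and zeros, so in the passband
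\begin{align}
\Big|\frac d{d\omega}\arg H\Big|\le\sum_p\frac{\big|1-|p|^2\big|}{2|e^{j\omega}-p|^2}.\label{phase}
\end{align}
The sum runs over all $2r$ poles and zeros, and the term for $p=\infty$ is $\frac12$. Each term has integral at most $\pi$. The phase of $H$ stays within $\pi/2$ of $\tau\omega$ in the passband. Hence $2\omega_p|\tau|-\pi\le2\pi r$, which is (\ref{c1}). This is the phase count that also underlies the threshold in \cite{jawecki}.

For (\ref{c2}), we show that poles near a band edge are accompanied by zeros. Let $\psi(p)$ be the mean of $\ln|e^{j\omega}-p|$ over $[0,\omega_p]$ minus its mean over $[\omega_p-\sqrt\Delta,\omega_p]$, with $\psi(\infty)=0$. Uniformly in $p$,
\begin{align}
\psi(p)=\min\Big\{\ln^+\frac1{|p-e^{j\omega_p}|},\ \ln\frac1{\sqrt\Delta}\Big\}+O(1).\nonumber
\end{align}
Since $\ln|H|$ is bounded in the passband, the sums of $\psi$ over the zeros and over the poles differ by $O(1)$. Fix a small $\epsilon>0$, and let $r_1$ be the number of zeros within distance $\epsilon^3$ of $e^{\pm j\omega_p}$. By conjugate symmetry,
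\begin{align}
\frac{r_0}2\ln\frac1{\sqrt\Delta}\le\frac{r_1}2\ln\frac1{\sqrt\Delta}+3r\ln\frac1\epsilon+O(r),\nonumber
\end{align}
so $r_1\ge r_0-o(r)$. Integrate (\ref{phase}) over $|\omega|\le\omega_p-\epsilon$. Each of these $r_0+r_1$ points contributes $O(\epsilon)$, and therefore
\begin{align}
2(\omega_p-\epsilon)|\tau|-\pi\le2\pi(r-r_0)+O(\epsilon r)+o(r).\nonumber
\end{align}
Since $|\tau|=O(r)$ and $\epsilon$ is arbitrary, (\ref{c2}) follows.

For (\ref{c3}), we use an estimate of Bernstein--Walsh type. Define
\begin{align}
V(\xi)=\sum_{X(z)=\xi}\ln^+\frac{|H(z)|}2.\nonumber
\end{align}
Let $g$ be the Green function of $\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge1\}$, and let $p_1,\dots,p_r$ be the poles of $H$. By (\ref{s1}) and (\ref{s2}), $V$ vanishes on the boundary of this domain, including infinity. It is subharmonic apart from logarithmic poles at the points $X(p_i)$, with coefficient one for each $i$. The maximum principle gives $V\le\sum_ig(\cdot,X(p_i))$. Moreover,
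\begin{align}
\int_{-1}^1g(\xi,\zeta)\,d\xi=\pi\big(\operatorname{Re}\sqrt{1-\zeta^2}-|\operatorname{Im}\zeta|\big)\le\pi\min\{1,1/|\zeta|\}.\label{green}
\end{align}
Indeed, both sides of the identity vanish on the boundary and have Laplacian $-2\pi$ times length measure on $(-1,1)$. For the inequality, take $\operatorname{Im}\zeta\ge0$ and $q=\sqrt{1-\zeta^2}+j\zeta$. Then $|q|\le1$ and $2|\zeta|=|q-1/q|\le2/|q|$.

The poles not counted in $r_0$ satisfy $1/|X(p_i)|=O(\sqrt\Delta)$. Changing variables on both transition arcs, we obtain
\begin{align}
\frac4\Delta\big(1-O(\Delta)\big)\Big(\pi s(H)-\Delta\ln\frac2{\delta_s}\Big)\le\int_{-1}^1V\,d\xi\le\pi r_0+O(r\sqrt\Delta).\nonumber
\end{align}
This proves (\ref{c3}).
\end{proof}

\subsection{A Reduction Algorithm}
We now show that a prototype of any order, even an irrational one, can be replaced by a filter of low order if it meets a slightly stricter specification. For a fixed $\eta\in(0,1/4)$, use the inner band edges
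\begin{align}
\omega_p'=\omega_p+\eta\Delta,\qquad\omega_s'=\omega_s-\eta\Delta.\label{inner}
\end{align}

\begin{lemma}\label{lemred}
Fix $\eta$, $\gamma\in(0,1)$, $\omega_1\in(\omega_p,\pi)$, and a finite $M_0\ge1+\delta_p$. Let $\tau\ge1$. Let $P(\omega)\ge1$ be finite, with $P^2$ a rational function of $\cos\omega$ of degree at most $q$, and let $P\to1$ uniformly outside the transition band. Suppose that some $f\in\mathcal H_\infty(\mathbb D)$ satisfies
\begin{align}
|f-e^{j\tau\omega}|&\le\gamma\delta_p,&&|\omega|<\omega_p',\nonumber\\
|f|&\le\gamma M_0P,&&\omega_p'<|\omega|<\omega_s',\nonumber\\
|f|&\le\gamma\delta_s,&&\omega_s'<|\omega|<\pi.\nonumber
\end{align}
Then, for small $\Delta$, there is a stable real filter $H$ of order at most
\begin{align}
\omega_1\tau/\pi+q+O(\ln(1/\Delta))\label{count}
\end{align}
that satisfies (\ref{s1}), (\ref{s2}), and $|H|\le M_0P$ in the transition band.
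\end{lemma}
\begin{proof}
Put $\kappa=\frac12(1-\gamma)\min\{\delta_p,\delta_s\}$ and $\epsilon=\kappa/(4M_0)$. Fix $\omega_0\in(\omega_p,\omega_1)$.

\emph{The delay.} Let $\theta_k=(2k+1)\pi/\tau$ for $k\in\mathbb Z$, and define
\begin{align}
Z_0(\omega)=-\frac1\tau\sum_{|\theta_k|\le\omega_1}\cot\frac{\omega-\theta_k}2.\nonumber
\end{align}
This is a rational function of $z$ of degree at most $\omega_1\tau/\pi+1$. The derivative of $\tan(\tau\omega/2)$ is $(2/\tau)\sum_k(\omega-\theta_k)^{-2}$. On $|\omega|\le\omega_0$, each of the $O(\tau)$ terms with $|\theta_k|\le\omega_1$ differs from the corresponding term of $Z_0'$ by $O(1/\tau)$. The remaining terms sum to $O(1)$. Hence the odd function $\tan(\tau\omega/2)-Z_0$ has removable singularities there and a Lipschitz constant independent of $\tau$.

By Jackson's theorem, a real sine polynomial of degree $O(1)$ approximates this function within $\epsilon/2$. Add it to $Z_0$ to obtain $Z$, and set
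\begin{align}
U=\frac{1+jZ}{1-jZ}.\label{U}
\end{align}
Since $Z$ is real and odd on the unit circle, $U$ is real rational and has modulus one there. Its degree is at most $\omega_1\tau/\pi+O(1)$. The map in (\ref{U}) is $2$-Lipschitz on $\mathbb R$, so $|U-e^{j\tau\omega}|\le\epsilon$ for $|\omega|\le\omega_0$.

\emph{The target and the tolerance.} By Section \ref{step}, there are rational functions $L_1,L_2$ of $\cos\omega$, of degree $O(\ln(1/\Delta))$ and with values in $[0,1]$, such that
\begin{align}
L_1&\ge1-\epsilon\ \ (|\omega|\le\omega_p),&L_1&\le\epsilon\ \ (|\omega|\ge\omega_p'),\nonumber\\
L_2&\ge1-\epsilon\ \ (|\omega|\ge\omega_s),&L_2&\le\epsilon\ \ (|\omega|\le\omega_s').\nonumber
\end{align}
Define
\begin{align}
R=UL_1,\qquad S=M_0-(M_0-\delta_p)L_1-(M_0-\delta_s)L_2-\kappa.\label{RS}
\end{align}
Since $M_0-\delta_p\ge1$, the following estimates hold on the three sets in the hypothesis, respectively:
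\begin{align}
|f-R|&\le\gamma\delta_p+\epsilon+(1-L_1),&S&\ge\delta_p+(1-L_1)-M_0\epsilon-\kappa,\nonumber\\
|f-R|&\le(\gamma M_0+\epsilon)P,&S&\ge M_0-2M_0\epsilon-\kappa,\nonumber\\
|f-R|&\le\gamma\delta_s+\epsilon,&S&\ge\delta_s-M_0\epsilon-\kappa.\nonumber
\end{align}
By the choice of $\kappa$ and $\epsilon$, we have $S>0$ and $|f-R|\le SP$ on the whole circle.

Conversely, suppose that $|H-R|\le SP$. The passband error of $H$ is then at most $2\epsilon+(\delta_p+M_0\epsilon-\kappa)P$, and its stopband gain is at most $\epsilon+(\delta_s+M_0\epsilon-\kappa)P$. For small $\Delta$, these bounds imply (\ref{s1}) and (\ref{s2}). In the transition band, $|H|\le(L_1+S)P\le M_0P$.

\emph{Stability.} Spectral factorization gives a real rational $W$ with $|W|=SP$, with no pole or zero in $|z|\le1$, and with degree at most $q+O(\ln(1/\Delta))$. The function $f/W$ shows that $R/W$ is within distance $1$ of $\mathcal H_\infty(\mathbb D)$. Let $e$ be the error of its best approximation, and put
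\begin{align}
H=R-We=W(R/W-e).\label{H}
\end{align}
Then $H$ is real and stable, and $|H-R|\le SP$. If $R$ has $k$ poles in $\mathbb D$, then $e$ has at most $k$ poles outside $\mathbb D$, by Section \ref{nehari}. All poles of $H$ lie outside $\mathbb D$, so their number is at most $(\deg R-k)+\deg W+k$. This gives (\ref{count}).
\end{proof}

The construction is summarized in Algorithm \ref{alg}. The prototype $f$ only certifies feasibility and is never computed.

\begin{algorithm}[!h]
\textbf{Input:} Specification; delay $\tau$; overshoot profile $P$; parameters $\eta,\gamma,\omega_1,M_0$.\\
\textbf{Output:} Stable filter $H$.
\begin{algorithmic}[1]
\STATE Form the approximate delay $U$ in (\ref{U}).
\STATE Form the target $R$ and the tolerance $S$ in (\ref{RS}).
\STATE Compute a stable minimum phase $W$ with $|W|=SP$.
\STATE Solve the Nehari problem for $R/W$, and return $H$ from (\ref{H}).
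\end{algorithmic}
\caption{Nearly linear-phase filter by weighted Nehari approximation}\label{alg}
\end{algorithm}

\subsection{Minimal Order with a Bounded Transition Gain}
\begin{theorem}\label{thm1}
Fix $\omega_p\in(0,\pi)$, ripples with $\delta_p+\delta_s<1$, and a finite $M\ge1+\delta_p$. Let $\Delta\to0$.
\begin{enumerate}
\item[(i)] If $\limsup\tau\Delta<\Lambda_M$, then eventually no stable filter of any order satisfies (\ref{s1})--(\ref{s3}).
\item[(ii)] If $\liminf\tau\Delta>\Lambda_M$, then $r(\Delta,\tau,M)\sim\omega_p\tau/\pi$.
\end{enumerate}
Consequently,
\begin{align}
r(\Delta,M)\sim\frac{\omega_p\Lambda_M}{\pi\Delta}.\label{law1}
\end{align}
If $M>1$ is fixed and the ripples then tend to zero with $\ell_p/\ell_s$ fixed,
\begin{align}
\lim_{\Delta\to0}\Delta\,r(\Delta,M)\sim\frac{\omega_p}{\pi^2}\Big(\sqrt{\ln(1/\delta_p)}+\sqrt{\ln(1/\delta_s)}\Big)^2.\label{closed}
\end{align}
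\end{theorem}
\begin{proof}
(i) Suppose that such filters exist along a subsequence. After multiplying them by powers of $z$, we may assume that $\tau\Delta\to a\in(0,\Lambda_M)$. Lemma \ref{lemsc}(i), with the original band edges, gives $E_M(a)\le1$. This contradicts Lemma \ref{lemth}.

(ii) The lower bound is (\ref{c1}). Choose $a$ and $\eta$ with $\Lambda_M<a<(1-2\eta)\liminf\tau\Delta$. Choose $\tau_0\le\tau$ such that $\tau-\tau_0$ is an integer and $(1-2\eta)\tau_0\Delta\to a$. By Lemmas \ref{lemth} and \ref{lemsc}(i), condition (\ref{circ}) has a solution $f$ for the edges (\ref{inner}), the delay $\tau_0$, and a fixed $\gamma<1$. Apply Lemma \ref{lemred} to $z^{\tau-\tau_0}f$ with $M_0=M$ and $P=1$. Since $\omega_1>\omega_p$ is arbitrary, (ii) follows.

Statements (i), (ii), and (\ref{c1}) imply (\ref{law1}). Proposition \ref{prop} then gives (\ref{closed}).
\end{proof}

A linear-phase FIR filter of order $N$ is a real polynomial with $H(e^{j\omega})=e^{jN\omega/2}G(\omega)$, where $G$ is real. Call it a prototype if it satisfies (\ref{s1})--(\ref{s3}) with $\tau=N/2$. Let $N(\Delta)$ be the least order of such a prototype.

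\begin{corollary}\label{cor}
Fix a finite $M>1$, and let $\delta_p=\delta_s=\delta$. As $\delta\to0$, both the lower and the upper limit of $r(\Delta,M)/N(\Delta)$ for $\Delta\to0$ tend to $\omega_p/\pi^2$.

In contrast, let $H$ be any linear-phase FIR prototype. Every filter $\tilde H$ with $|\tilde H^{-1}(H-\tilde H)|<1$ throughout the passband has order at least $\omega_pN(\Delta)/(2\pi)-\frac12$.
\end{corollary}
\begin{proof}
Suppose that $N(\Delta)\Delta/2\to a<\infty$ along a subsequence. The functions $G(\omega_p+\Delta/2+\Delta x)$ have exponential type at most $a+o(1)$ and are bounded by $M$ on $\mathbb R$. A subsequence converges locally uniformly to an entire function $G_0$ of type at most $a$. It satisfies $|1-2G_0-\operatorname{sgn}x|\le2\delta$ for $|x|\ge\frac12$. By Section \ref{step}, $a\ge(2-o(1))\ln(1/\delta)$ as $\delta\to0$.

Conversely, the kernel
\begin{align}
k(x)=\frac{\sin^2\big(\frac a2\sqrt{x^2-1/4}\big)}{x^2-1/4}\nonumber
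\end{align}
is nonnegative on $\mathbb R$ and has exponential type $a$. Its integral is $e^{a/2+o(a)}$, of which $O(a^2)$ comes from $|x|\ge\frac12$. Convolve the periodic indicator function of $|\omega|\le\omega_p+\Delta/2$ with $k(\omega/\Delta)$, normalized to unit integral. The result is a cosine polynomial of degree at most $a/\Delta$, with values in $[0,1]$ and ripples at most $e^{-a/2+o(a)}$.

Thus the lower and upper limits of $N(\Delta)\Delta$ are both $(4+o(1))\ln(1/\delta)$. Comparing this with (\ref{closed}) proves the first claim. For the second, the phase of $\tilde H$ stays within $\pi/2$ of $N\omega/2$ in the passband, where $N\ge N(\Delta)$. The proof of (\ref{c1}) uses nothing else.
\end{proof}

\begin{remark}
In this limit, reducing a linear-phase prototype loses a factor of at least $\pi/2$, whichever algorithm is used. A small relative error preserves the delay of the prototype, and the least feasible delay is only $2/\pi$ times as large.
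\end{remark}

\subsection{Minimal Order with a Large or Unconstrained Transition Gain}
\begin{theorem}\label{thm2}
Fix $\omega_p\in(0,\pi)$ and ripples with $\delta_p+\delta_s<1$. Let $\Delta\to0$.
\begin{enumerate}
\item[(i)] If $M\to\infty$ and $\sqrt\Delta\ln M\to0$, then
\begin{align}
r(\Delta,M)\sim\frac{\omega_p\Gamma}{\Delta\ln M}.\nonumber
\end{align}
\item[(ii)] If $\tau\to\infty$ and $\tau\Delta\to0$, then
\begin{align}
r(\Delta,\tau,\infty)\sim\frac{\omega_p\tau}\pi+\frac{4\Gamma}{\tau\Delta}.\label{law2}
\end{align}
\item[(iii)] If the delay is free, then
\begin{align}
r(\Delta,\infty)\sim4\sqrt{\frac{\omega_p\Gamma}{\pi\Delta}}.\label{law3}
\end{align}
Any stable real filters that satisfy (\ref{s1}) and (\ref{s2}) with order $r\sim r(\Delta,\infty)$ have delay $\tau\sim\pi r/(2\omega_p)$. They have $(\frac12+o(1))r$ poles within distance $\sqrt\Delta$ of $e^{\pm j\omega_p}$, and their peak gain is at least $e^{(\pi/8-o(1))r}$.
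\end{enumerate}
\end{theorem}
\begin{proof}
Let $T_d$ be the Chebyshev polynomial of degree $d$, and let $X$ be given by (\ref{X}). For $K\ge1$, we use the profile
\begin{align}
P^2=\frac{1+Y}{1+Y/K},\qquad Y=\frac{T_d(1/X)^2}d.\nonumber
\end{align}
Since $X^2$ has degree two in $\cos\omega$, the degree of $P^2$ is at most $2d$. We have $1\le P^2\le K$ everywhere and $P^2\le1+1/d$ outside the transition band. Inside it, uniformly as $d\to\infty$,
\begin{align}
\ln P=\min\big\{\tfrac12\ln K,\ d\operatorname{arccosh}(1/|X|)\big\}+O(\ln d).\label{lnP}
\end{align}

Take the edges (\ref{inner}), and let $v=\ln P$ between them. In both choices of parameters below, $d\to\infty$, all hypotheses of Lemma \ref{lemsc}(ii) hold, and $\lim\tau s>\Gamma$. By Lemma \ref{lemth}, condition (\ref{circ}) then has a solution with a fixed $\gamma<1$. Lemma \ref{lemred}, with $M_0=2$, gives a filter that satisfies (\ref{s1}) and (\ref{s2}). Its transition gain is at most $2\sqrt K$, and its order is at most
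\begin{align}
\omega_1\tau/\pi+2d+O(\ln(1/\Delta)).\label{total}
\end{align}

(i) Take $K=M^2/4$ and $d=\lceil c_\eta\ln M\rceil$, with $c_\eta$ a large constant. Since $|X|\le1-\eta$ on the inner band, (\ref{lnP}) gives $v\sim\ln M$ there, uniformly. Hence $s\sim(1-2\eta)\Delta\ln M/\pi$. Put $\tau=a/s$ with $a>\Gamma$. The last two terms of (\ref{total}) are $o(\tau)$. Letting $a\downarrow\Gamma$, $\eta\downarrow0$, and $\omega_1\downarrow\omega_p$ proves the upper bound.

Conversely, (\ref{s3}) implies $s(H)\le\Delta\ln(M/\delta_s)/\pi$. For a fixed $\theta\in(0,1)$, Lemma \ref{lemarea} therefore excludes $\tau\le\theta\pi\Gamma/(\Delta\ln M)$ along any subsequence. The lower bound follows from (\ref{c1}).

(ii) Take $a>\Gamma$, $d=\lceil2a/(\tau\Delta)\rceil$, and $K=e^{2\lambda d}$ with $\lambda>0$ fixed. By (\ref{lnP}), $v\to\infty$ uniformly on the inner band, and
\begin{align}
\tau s\to\frac a\pi\int_{-1+2\eta}^{1-2\eta}\min\big\{\lambda,\operatorname{arccosh}(1/|X|)\big\}\,dX.\nonumber
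\end{align}
Since $\int_{-1}^1\operatorname{arccosh}(1/|X|)\,dX=\pi$, this limit exceeds $\Gamma$ for small $\eta$ and large $\lambda$. The right side of (\ref{law2}) is at least a constant times $\Delta^{-1/2}$, so the logarithmic term in (\ref{total}) is negligible. Letting $a\downarrow\Gamma$ and $\omega_1\downarrow\omega_p$ proves the upper bound. The lower bound follows by adding (\ref{c2}) and (\ref{c3}) and applying Lemma \ref{lemarea} with $\tau'=\tau$.

(iii) The choice $\tau=2\sqrt{\pi\Gamma/(\omega_p\Delta)}$ in (ii) proves the upper bound. Now consider any admissible filters of order $r=O(\Delta^{-1/2})$. By (\ref{c1}), $|\tau|=O(\Delta^{-1/2})$. If $\tau\le\Delta^{-1/4}$ along a subsequence, Lemma \ref{lemarea} and (\ref{c3}) would force $r$ to be at least a constant times $\Delta^{-3/4}$. Hence $\tau\to\infty$ and $\tau\Delta\to0$, so (ii) applies. The inequality of arithmetic and geometric means gives (\ref{law3}).

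If $r\sim r(\Delta,\infty)$, both terms in (\ref{law2}) must be asymptotic to $r/2$. This determines $\tau$. Lemma \ref{lemarea}, (\ref{c2}), and (\ref{c3}) then give $r_0\sim r/2$. Finally,
\begin{align}
\ln\frac{\max|H|}{\delta_s}\ge\frac{\pi s(H)}\Delta\ge(1-o(1))\frac{\pi\Gamma}{\tau\Delta}\sim\frac{\pi r}8.\nonumber
\end{align}
This completes the proof.
\end{proof}

\begin{remark}
Designers often prescribe a gain ripple $\delta_1$ and a phase deviation $\delta_2$ separately. Suppose that $\delta_1+\delta_2+\delta_s<1$. Such a specification implies (\ref{s1}) with $\delta_p=\delta_1+\delta_2$, and it is implied by (\ref{s1}) with $\delta_p=\min\{\delta_1,\sin\delta_2\}$. The growth rates $\Delta^{-1}$ for fixed $M\ge2$ and $\Delta^{-1/2}$ for $M=\infty$ therefore hold for it as well.
\end{remark}

\begin{remark}
Two constants are not evaluated here. One is the leading constant in the crossover range where $\ln M$ is comparable to $\Delta^{-1/2}$. The other is the small-ripple limit when $M=1+\delta_p$ tends to $1$. Formula (\ref{law1}) covers that case for all fixed ripples, but (\ref{closed}) is not claimed for it.
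\end{remark}

\section{Numerical Illustration}
This section evaluates the formulas above. No filters were simulated, and the theorems give no error estimate at a finite $\Delta$. Table \ref{tab} lists the constants for equal ripples. The intervals for $2\sqrt\Gamma$ follow from (\ref{bessel}).

\begin{table}[!h]
\centering
\caption{Constants for $\delta_p=\delta_s=\delta$}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
$\delta$ & $\bar\Lambda$ (bounds $\Lambda_M$ for $M\ge3/2$) & $2\sqrt\Gamma$\\ \hline
$10^{-2}$ & $5.86$ & $(2.3,\,2.5)$\\ \hline
$10^{-3}$ & $8.80$ & $(4.4,\,4.6)$\\ \hline
$10^{-4}$ & $11.73$ & $(6.5,\,6.7)$\\ \hline
\end{tabular}
\end{table}

As an example, take $\omega_p=\pi/4$, $\Delta=10^{-3}$, and $\delta=10^{-3}$. Kaiser's formula \cite{kaiser} estimates an FIR order of about $20{,}200$. A relative-error reduction of a prototype of that order needs more than $2{,}500$ states. With $M=3/2$, the leading term of (\ref{law1}) is at most $2{,}200$. With a free transition band, the leading term of (\ref{law3}) lies between $139$ and $146$. By Theorem \ref{thm2}(iii), the last saving comes with an exponentially large peak. A design method for narrow transitions that minimizes the order should therefore constrain the transition gain explicitly.

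\section{Conclusion}
The minimal order of a stable nearly linear-phase lowpass filter has been determined to leading order as the transition band narrows, for a fixed passband edge and fixed ripples. With a bounded transition gain, the order is $\omega_p/\pi$ times the least delay allowed by causality, and it grows like $1/\Delta$. With an unconstrained transition band, half of the poles produce the delay and half gather at the band edges, and the order grows like $1/\sqrt\Delta$. One weighted Nehari approximation attains each law to within any fixed factor above one. For a fixed gain bound $M>1$ and equal ripples tending to zero, relative-error reduction of a linear-phase FIR prototype exceeds the optimum by a factor of at least $\pi/2$. Reaching the optimum requires the delay to be reduced together with the order.

\end{document}
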